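# How Distant a Truth Can Emerge? Ackermannian Bounds for Pareto-Improvement-Driven Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pareto-improvement-driven opinion dynamics of Luo, Zhang, Liu, Zhu and Mei, individuals may overshoot their neighbors. A group whose opinions all lie below the truth can therefore still reach it. We ask how distant the truth can be. We give a necessary and sufficient condition for consensus on the truth to have positive probability, and show that it holds exactly up to a threshold, the *reach* of the group. For rational weights, it is decidable whether the reach is infinite. Our main result is that the largest finite reach grows like the Ackermann function. For at most $n$ individuals, weights that are multiples of $1/20$, and initial opinions in $\{0,\dots,16^4\}$, it lies between $F_{\lfloor (n-30)/27\rfloor}(4)$ and $F_{2n+5}(4)$, where $n\ge30$ and $(F_k)$ is the fast-growing hierarchy. The lower bound uses one dissenter in an explicit strongly connected directed network of bounded out-degree, with self-loops. In this network nobody can ever express a sufficiently distant truth. For symmetric influence matrices under the same restrictions, every finite reach is $2^{O(n\log n)}$. Finally, deciding whether the truth can emerge is NP-complete already with three opinions.

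## I. Introduction

### A. Background and motivation

Luo et al. [1] introduced the Pareto-improvement-driven (PID) opinion dynamics as an explanation of pluralistic ignorance. Everyone knows the truth $\theta$, but changes their expressed opinion only if neither social pressure nor distance from $\theta$ increases. By [1, Theorem 4], consensus on the truth is never almost sure when nobody expresses it initially. The remaining question is when it is possible at all.

Theorem 5 of [1] gives a sufficient condition: neither the individuals below $\theta$ nor those above it contain a non-empty strictly cohesive set. This is a set each of whose members places more than half of their weight inside it. The condition records only the side of the truth on which each individual starts. It always fails when the whole group errs in the same direction, because the whole group is strictly cohesive.

Yet the truth can emerge in that case. Two individuals who listen only to each other can leapfrog,
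$$(0,1)\to(2,1)\to(2,3)\to\cdots,$$
and so reach a truth at any distance. Other groups stall. One might hope to complete Theorem 5 of [1] by a test at some moderate distance, such that a group that gets this far can get arbitrarily far. We show that a test distance exists for rational weights, but that it cannot be bounded by any primitive recursive function of the group size.

### B. Literature review

Theorem 5 of [1] is the closest earlier result, and we know of no previous exact condition for the PID model. In the weighted-median dynamics, which uses the same social cost, Mei et al. [2] proved that deciding almost-sure dissensus is NP-hard. Opinions in that model never leave the set of initial opinions, so the question of distance does not arise.

Progress by leapfrogging appears in Conway's soldiers puzzle [3] and in the rat-race model [4]. Very fast growth is also known in multi-agent systems: Chazelle [5] showed that bird flocking can take a time equal to a tower of exponentials of logarithmic height.

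Our methods draw on the theory of Petri nets. Termination of nets with resets is decidable through Dickson's lemma [6]. McAloon [7] and Figueira et al. [8] bounded the lengths of the sequences involved, and our upper bound adapts their decomposition argument. The idea of obtaining Ackermannian growth from nested loops with imprecise counters comes from Mayr and Meyer [9] and Schnoebelen [10]. Their constructions prescribe which operations may follow one another. An influence network has no such program, so the loops must be enforced by nonnegative weights alone.

### C. Statement of contributions

We first characterize when consensus on the truth has positive probability (Theorem 1). The idea is to read a trajectory along the opinion axis instead of the time axis. It then becomes a system of $n$ counters with resets.

For rational weights, this gives a decision procedure for infinite reach and an Ackermannian upper bound on finite reach (Theorem 2). The bound is much smaller for symmetric influence matrices (Proposition 1).

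Our main contribution is a construction showing that Ackermannian growth occurs (Theorem 3). For fixed weight resolution $1/20$ and initial opinions in $\{0,\dots,16^4\}$, the two bounds agree up to a constant factor in the index of the hierarchy (Corollary 1).

Finally, unless P = NP, no condition checkable in polynomial time characterizes the possible emergence of the truth, even with three opinions (Theorem 4).

### D. Organization

Section II recalls the model. Section III states and proves the theorems, and Section IV concludes. The lemmas are proved in the appendices.

## II. Notations and Model Setup

Let $W=(w_{ij})$ be a row-stochastic matrix on the node set $\mathcal V=\{1,\dots,n\}$. There is an edge from $i$ to $j$ if $w_{ij}>0$, and self-loops are allowed, as in [1]. Opinions lie in $\mathbb O=\{0,\dots,\theta\}$, where $\theta\ge1$ is the truth. Remark 1 treats opinions on both sides of $\theta$. Write $\mathbb N=\{0,1,\dots\}$ and $\mathcal V_{\ge \ell}(x)=\{j: x_j\ge \ell\}$. The two costs of node $i$ are
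$$C^i_{\rm social}(z;x)=\sum_{j=1}^n w_{ij}|z-x_j|,\qquad C^i_{\rm cog}(z)=|z-\theta|.$$

**Definition 1 (PID opinion dynamics [1]).** At a state $x$, an update of node $i$ to $z\in\mathbb O$ is *legal* if neither cost is larger at $z$ than at $x_i$. At each time, a uniformly random node makes a random legal update, with every legal update having positive probability.

The truth is *attainable* from $x$ if some finite sequence of legal updates leads from $x$ to $\theta\mathbf 1_n$. Equivalently, consensus on the truth has positive probability.

For $m\ge1$, the fast-growing functions are
$$F_0(m)=m+1,\qquad F_{k+1}(m)=F_k^{(m)}(m),$$
where $f^{(m)}$ is the $m$-fold iterate of $f$. Thus $F_1(m)=2m$ and $F_2(m)=m2^m$, while $F_3$ grows like a tower of exponentials. The value $F_k(m)$ exceeds $m$ and is nondecreasing in both arguments. The Ackermann function $k\mapsto F_k(k)$ eventually exceeds every primitive recursive function.

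## III. Theoretical Analysis of the Emergence of Truth

### A. A necessary and sufficient condition

For $S\subseteq\mathcal V\setminus\{i\}$, define the *gain*
$$g_i(S)=-2+4\sum_{j\in S}w_{ij}\in[-2,2].$$
The cognitive cost allows exactly those updates that do not lower an opinion. The difference $|\ell-x_j|-|\ell-1-x_j|$ is $-1$ if $x_j\ge\ell$ and $+1$ otherwise. Hence an update of node $i$ to $z>x_i$ is legal if and only if
$$\sum_{\ell=x_i+1}^{z} g_i\big(\mathcal V_{\ge\ell}(x)\big)\ge0. \tag{1}$$

We record a trajectory by the order in which the nodes arrive at or pass each level $\ell$.

**Definition 2 (Sweep).** Fix an initial state $x\in\mathbb N^n$. A *sweep* of length $L$ is a sequence $\pi_1,\dots,\pi_L$, where $\pi_\ell$ is an ordered list of the nodes with $x_i<\ell$. For a node $i$ in $\pi_\ell$, the set of nodes *ahead* of $i$ is
$$S_i(\ell)=\mathcal V_{\ge\ell}(x)\cup\{j: j\text{ precedes } i\text{ in }\pi_\ell\}.$$
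A node listed at both $\ell-1$ and $\ell$ *continues* at $\ell$ if $S_i(\ell)\subseteq S_i(\ell-1)$, and is *overtaken* otherwise. The *credit* of a listed node is
$$c_i(\ell)=\begin{cases}c_i(\ell-1)+g_i(S_i(\ell))&\text{if $i$ continues at $\ell$,}\\ g_i(S_i(\ell))&\text{otherwise.}\end{cases} \tag{2}$$
The sweep is *feasible* if all credits are nonnegative. A *partial sweep* is defined in the same way, except that a node may be omitted from all lists from some level on.

**Theorem 1 (Necessary and sufficient condition for the truth to possibly emerge).** *Let $x\in\mathbb O^n$ and $s=\max_i x_i$.*

1. *The truth is attainable from $x$ if and only if there is a feasible sweep of length $\theta$.*
2. *If $\theta>s$ and some legal sequence brings at least one node to $\theta$, then there is a feasible partial sweep of length $\theta$ whose last list is non-empty.*

*Proof.* Take a finite legal sequence. Let $\pi_\ell$ list the nodes that start below $\ell$ and reach an opinion at least $\ell$, in the order in which they do so. This is a partial sweep, and it is a sweep if the sequence ends at $\theta\mathbf 1_n$.

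Suppose node $i$ moves from $z$ to $z'>z$ at a state $x'$. Then $S_i(\ell)=\mathcal V_{\ge\ell}(x')$ for $z<\ell\le z'$. These sets decrease with $\ell$, so $i$ continues at $z+2,\dots,z'$ and its gains on $z+1,\dots,z'$ are nonincreasing. Their sum is nonnegative by (1), so every initial partial sum is nonnegative. By induction over the updates of $i$, its credits are at least these partial sums. This proves Statement 2 and the "only if" part of Statement 1.

Conversely, take a feasible sweep of length $\theta$. We assign real times $t_i(\ell)$ to the listed nodes so that:

- (a) the times $t_i(\ell)$ strictly increase along $\pi_\ell$;
- (b) $t_i(\ell)=t_i(\ell-1)$ if $i$ continues at $\ell$, and $t_i(\ell)>t_i(\ell-1)$ if $i$ is overtaken.

Suppose this has been done up to level $\ell-1$, and let $i$ continue at $\ell$. If $j$ is listed at $\ell-1$ and is ahead of $i$ at $\ell$, then $j$ precedes $i$ in $\pi_{\ell-1}$. Hence $t_j(\ell-1)<t_i(\ell-1)$. In particular, the continuing nodes can keep their times. The other nodes form maximal consecutive stretches of $\pi_\ell$. Give a stretch directly before a continuing node increasing times just below the time of that node. Give a stretch at the end of the list increasing times above all those used so far. Then (a) and (b) hold at level $\ell$.

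Now split the levels of each node $i$ into maximal intervals $\{z+1,\dots,z'\}$ on which $t_i$ is constant, and let $i$ move from $z$ to $z'$ at that time. Break ties arbitrarily. By (b), the moves of each node occur in the right order. By (a), when $i$ makes this move, the set of nodes with opinion at least $\ell$ is $S_i(\ell)$ for each $z<\ell\le z'$. The sum in (1) is therefore $c_i(z')\ge0$. All moves are legal, and every node ends at $\theta$. ∎

Definition 2 does not involve $\theta$, so Theorem 1 yields a threshold.

**Definition 3 (Reach).** The *reach* $R(W,x)\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths of feasible sweeps. For $\theta\ge\max_i x_i$, the truth is attainable from $x$ exactly when $\theta\le R(W,x)$.

**Remark 1.** Suppose the opinion set extends to both sides of $\theta$. By [1, Lemma 3], if consensus on $\theta$ can be reached, then it can be reached without any update across $\theta$. By (1), the remaining updates of a node below $\theta$ do not depend on the exact opinions of the nodes at or above $\theta$. So the truth is attainable from $x$ if and only if it is attainable from both of the componentwise truncations $\min(x,\theta)$ and $\max(x,\theta)$. Theorem 1 applies to each, after a shift or a reflection.

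### B. Upper bounds on a finite reach

**Theorem 2 (Conditions for infinite reach).** *Let $Q$ be a positive integer and let all weights be multiples of $1/Q$. Let $x\in\mathbb N^n$ and $s=\max_i x_i$. The following statements are equivalent:*

1. *$R(W,x)=\infty$.*
2. *Some feasible sweep has levels $s<\ell<\ell'$ with $\pi_\ell=\pi_{\ell'}$ and $c(\ell)\le c(\ell')$ componentwise.*
3. *$R(W,x)\ge F_{2n+4}(s+n!+nQ)$.*

*In particular, Statement 1 is decidable.*

*Proof.* "2) ⇒ 1)": Above level $s$, the gains and overtakings depend only on two consecutive lists, and (2) is monotone in the previous credits. The lists $\pi_{\ell+1},\dots,\pi_{\ell'}$ can therefore be repeated forever.

"1) ⇒ 3)" is immediate.

"3) ⇒ 2)": Put $\ell_0=s+n!+nQ$ and $L=F_{2n+4}(\ell_0)$. Suppose a feasible sweep of length $L$ has no pair of levels as in Statement 2. For $\ell>s$, the vector $\hat c(\ell)=\frac Q2c(\ell)$ lies in $\{0,\dots,Q\ell\}^n$. Call $(\pi_\ell,\hat c(\ell))$ the configuration at level $\ell$. A *box of dimension $d$* is the set of configurations obtained by fixing the list and $n-d$ coordinates of the vector.

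We maintain a family of boxes covering all configurations still to come, starting at level $s+1$ with the $n!$ boxes of dimension $n$. At level $\ell$, choose a box containing the current configuration, and call its dimension $d$ the *rank* of $\ell$. Every later configuration in this box is smaller than $\hat c(\ell)$ in some free coordinate. We can thus replace the box by at most $nQ\ell$ boxes of dimension $d-1$, or delete it if $d=0$. Just before a level $\ell\ge\ell_0$, the number of boxes is at most
$$n!+nQ\ell^2/2<\ell^3 .$$
Give rank $n+1$ to all levels above $L$.

We claim that for $0\le d\le n+1$ and $\ell\ge\ell_0$, the interval $[\ell,F_{2d+2}(\ell))$ contains a level of rank at least $d$. This is clear for $d=0$. If it holds for some $d\le n$, then $[\ell,F_{2d+2}^{(\ell^3)}(\ell))$ contains at least $\ell^3$ levels of rank at least $d$. If none had rank above $d$, then at least $\ell^3$ boxes of dimension $d$ would be removed in this interval and none created, which is impossible. Since $\ell^3\le F_3(\ell)$ for $\ell\ge2$,
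$$F_{2d+2}^{(\ell^3)}(\ell)\le F_{2d+3}(\ell^3)\le F_{2d+3}^{(2)}(\ell)\le F_{2d+4}(\ell).$$
This proves the claim for $d+1$.

Taking $d=n+1$ and $\ell=\ell_0$ gives a level below $L$ of rank $n+1$, a contradiction. Finally, Statement 3 can be checked by a finite search. ∎

**Proposition 1 (Symmetric influence).** *In Theorem 2, suppose also that $W$ is symmetric. If $R(W,x)$ is finite, then $R(W,x)\le s+(nQs+n)^n$.*

*Proof.* At a level $\ell>s$, the gains sum to $4\sum_{i<j}w_{ij}-2n=-2\operatorname{tr}W\le0$. Hence $\sum_i\hat c_i(\ell)\le nQs$. There are at most $n!\binom{nQs+n}{n}\le(nQs+n)^n$ such configurations, and a repeated configuration gives Statement 2 of Theorem 2. ∎

### C. Networks with Ackermannian reach

We first allow a gain to depend on whether all members of a set are ahead. In a formula for $g_v(S)$, let $[T]$ be $1$ if $T\subseteq S$ and $0$ otherwise. Commas inside the brackets denote unions.

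**Definition 4 (Conjunctive system).** A *conjunctive system* is a finite node set $\Sigma$ with gains
$$g_v(S)=-2+\sum_{\emptyset\ne T\subseteq\Sigma\setminus\{v\}}\gamma_{vT}[T],\qquad \gamma_{vT}\in\mathbb N,\quad \sum_T\gamma_{vT}\le4 .$$
Its sweeps are given by Definition 2. A *realization* of $\Sigma$ is an influence network built as follows.

- For each set $T$ with $|T|\ge2$ that occurs in some gain, add a *gate* node $h_T$ with initial opinion $0$. It has weight $1/2$ on itself, and positive weights summing to $1/2$ on the members of $T$.
- Each $v\in\Sigma$ has weight $\gamma_{vT}/4$ on $h_T$, or on the single member of $T$ if $|T|=1$. Its remaining weight is on itself.

**Lemma 1 (Realization).** *Deleting the gates from a feasible (partial) sweep of a realization gives a feasible (partial) sweep of $\Sigma$. Above the largest initial opinion, non-empty lists remain non-empty. Conversely, every feasible sweep of $\Sigma$ extends to a feasible sweep of the realization of the same length.*

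See Appendix A for the proof.

We now define a system $\Sigma_k$ with blocks $0,1,\dots,k$. Within a block, the superscripts $+$ and $-$ mark nodes of the next and the previous block. Block $0$ has three nodes, with gains
$$g_p=-2+4[r],\qquad g_q=-2+3[p],\qquad g_r=-2+2[q]+2[p^+,q^+]. \tag{3}$$
Every other block has twelve nodes: $p,q,r,y$ and the members of $A=\{a_0,\dots,a_3\}$ and $U=\{u_0,\dots,u_3\}$. Indices are taken modulo $4$. The gains are
$$\begin{aligned}
g_p&=-2+3[r]+[q,A,U],\\
g_q&=-2+3[p]+[p,A,U],\\
g_r&=-2+2[q]+2[p^+,q^+],\\
g_y&=-2+4[p,q],\\
g_{u_i}&=-2+[p]+[q]+[p,a_{i-1}]+[q,a_{i+1}],\\
g_{a_i}&=-2+2[u_i]+2[T_i,\,A\setminus\{a_i\}],
\end{aligned} \tag{4}$$
where
$$T_0=\{q,r^-\},\qquad T_1=\{p,y\},\qquad T_2=\{q,y\},\qquad T_3=\{p,r^-\}.$$
In block $k$ the term $2[p^+,q^+]$ is omitted. The node $r$ of block $k$ is the *dissenter*. Let $x^{(s)}$ be the state in which the dissenter has opinion $s$ and all other nodes have opinion $0$.

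**Remark 2.** The nodes $p$ and $q$ pass credit back and forth. As long as they do so without loss, $A$ is locked in one of two modes. In one mode the lower blocks advance unassisted, and $y$ stores the distance that they cover. In the other, $y$ spends its credit while the lower blocks are refilled. Changing the mode uses up credit of $p$ and $q$, which only the next block can replace. Each block thus acts as a loop counter for the blocks below it.

**Lemma 2 (Existence of a long sweep).** *For $k\ge1$ and $m\ge4$, the system $\Sigma_k$ started from $x^{(16^m)}$ has a feasible sweep of length $16^{F_{k-1}(m)}$.*

**Lemma 3 (No subgroup advances forever).** *For every $k$ and every initial state, the feasible partial sweeps of $\Sigma_k$ with a non-empty last list have bounded length.*

These lemmas are proved in Appendices B and C.

**Theorem 3 (Finite but Ackermannian reach).** *For every $k\ge1$ there is a strongly connected influence network with $27k+3$ nodes, at most ten out-neighbors per node, and all weights multiples of $1/20$, with the following property. Let $m\ge4$, let one designated node start at $16^m$, and let all other nodes start at $0$. Then:*

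1. *For $16^m\le\theta\le16^{F_{k-1}(m)}$, consensus on the truth has positive probability.*
2. *For all sufficiently large $\theta$, no legal sequence brings any node to the truth.*

*Proof.* Take a realization of $\Sigma_k$, with the dissenter as the designated node. Each block other than block $0$ needs 15 gates: one for $\{p,q\}$, two for sets of size nine, eight for the pairs $\{p,a_i\}$ and $\{q,a_i\}$, and four for sets of size five. This gives $27k+3$ nodes. The weights of the nodes of $\Sigma_k$ are multiples of $1/4$. A gate has at most nine out-neighbors besides itself, so its weights can be chosen as positive multiples of $1/20$.

Every block contains the cycle $p\to r\to q\to p$. In each block other than block $0$, there are paths from $p$ to all of $A\cup U$, from $a_1$ to $y$, and from $a_0$ to $r^-$. Each of these nodes has a path back to $p$. Every gate lies on a path between nodes of $\Sigma_k$. Hence the network is strongly connected.

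Statement 1 follows from Lemma 2, Lemma 1 and Theorem 1(1). Statement 2 follows from Theorem 1(2), Lemma 1 and Lemma 3. ∎

For example, $k=m=4$ gives a group of 111 individuals whose reach is finite but larger than $2^{2^{2^{2^{70}}}}$.

**Corollary 1 (Growth of the largest finite reach).** *Let $B(n)$ be the largest finite reach over all networks with at most $n$ nodes, weights that are multiples of $1/20$, and initial opinions in $\{0,\dots,16^4\}$. For $n\ge30$,*
$$F_{\lfloor (n-30)/27\rfloor}(4)\le B(n)\le F_{2n+5}(4).$$
*In particular, no primitive recursive function bounds $B$.*

*Proof.* For the lower bound, apply Theorem 3 with $k=\lfloor(n-3)/27\rfloor$ and $m=4$.

For the upper bound, note that $F_j(4)\ge j$, and that $F_{j+1}(4)\ge F_j(F_j(4))\ge 2^{F_j(4)}$ for $j\ge2$. Hence
$$F_{2n+4}(4)\ge2^{2^{2n+2}}\ge16^4+n!+20n.$$
Theorem 2 now gives $B(n)\le F_{2n+4}(F_{2n+4}(4))\le F_{2n+5}(4)$. The last assertion follows from the lower bound and $F_{j+1}(4)\ge F_j(j)$. ∎

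### D. Hardness with three opinions

For $\theta=1$, a feasible sweep is a single list with nonnegative gains. Such a list exists exactly when the nodes at $0$ contain no non-empty strictly cohesive set. The condition of [1, Theorem 5] is thus exact for two opinions. With three opinions the problem is already hard.

**Theorem 4 (Complexity of the possible emergence of truth).** *Let $\mathbb O=\{0,1,2\}$ and $\theta=2$. Given a rational matrix $W$ and $x\in\{0,1\}^n$, deciding whether the truth is attainable is NP-complete.*

*Proof.* A feasible sweep of length $2$ is a certificate, so the problem is in NP.

Given a 3-CNF formula, build a conjunctive system with a node $o$, a node for each literal $\lambda$ of each variable, and two nodes $d,d'$ for each clause $\lambda_1\vee\lambda_2\vee\lambda_3$. Let $D'$ be the set of all nodes $d'$, and put
$$\begin{aligned}
g_\lambda&=-2+2[o]+2[o,\bar\lambda], & g_o&=-2+2[D'],\\
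g_d&=-2+2[\lambda_1]+2[\lambda_2], & g_{d'}&=-2+2[d]+2[\lambda_3].
\end{aligned}$$
The literals start at $0$ and the other nodes at $1$. A realization can be built in polynomial time. By Lemma 1 and Theorem 1, it suffices to show that a feasible sweep of length $2$ exists exactly when the formula is satisfiable.

Take such a sweep. At level $1$, the earlier of $\lambda$ and $\bar\lambda$ has credit $0$, and the later has credit $2$. At level $2$, a literal ahead of $o$ has gain $-2$. So the literals ahead of $o$ contain no complementary pair. The nodes $o,d,d'$ have no earlier credit, so their gains are nonnegative. Hence every $d'$ is ahead of $o$, and every clause has a literal ahead of $o$. The formula is satisfiable.

Conversely, take a satisfying assignment. At level $1$, list the false literals and then the true ones. At level $2$, list the true literals in the same order, the nodes $d$ with a true input, the set $D'$, the node $o$, the false literals, and the remaining nodes $d$. The true literals continue and end with credit $0$. All other gains are nonnegative. ∎

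## IV. Conclusions

Whether a group that errs in one direction can reach the truth is governed by a single threshold. For rational weights this threshold is computable, but it can be finite and Ackermannian in the group size. Success at a primitive recursive distance therefore cannot certify success at all distances.

Our results concern positive probability, and we give no estimate of its size. The construction uses self-loops and exactly balanced weights, and relies on the convention of [1] that an update may leave the social cost unchanged. We leave open whether the same growth occurs for generic weights or from two adjacent initial opinions. The best constant in the index of Corollary 1 and the complexity of deciding infinite reach also remain open.

## Appendix A. Proof of Lemma 1

A gate $h_T$ has gain $0$ if all of $T$ is ahead of it, and negative gain otherwise. In a feasible partial sweep of the realization, its credit is therefore always $0$, and all of $T$ is ahead of it whenever it is listed. This gives the assertion on non-empty lists.

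It also shows that if $h_T$ is ahead of $v\in\Sigma$, then so is $T$. After the gates are deleted, the gain of $v$ in $\Sigma$ is thus at least its gain in the realization. Moreover, $v$ continues in $\Sigma$ whenever it continues in the realization. By induction on the level in (2), its credit in $\Sigma$ is at least its credit in the realization, and so is nonnegative.

Conversely, take a feasible sweep of $\Sigma$. Insert each gate $h_T$ directly after the last listed member of $T$, or at the front if no member is listed. Gates inserted at the same place may be ordered arbitrarily. Every gate has gain $0$, and $h_T$ is ahead of $v\in\Sigma$ exactly when $T$ is. The gains, overtakings and credits of the nodes of $\Sigma$ are therefore unchanged. ∎

## Appendix B. Proof of Lemma 2

In $\Sigma_k$, unmarked names refer to block $k$, and the nodes of the other blocks are called *lower nodes*. Define the list $\rho_0=(r,p,q)$ and, for $k\ge1$ and $j\in\{0,2\}$, the lists
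$$\tau_j=(y,\rho_{k-1},u_0,u_1,u_2,u_3,a_{j+1},a_{j+2},a_{j+3},a_j),\qquad \rho_k=(r,p,q,\tau_0).$$
The following facts are read off (3) and (4) by induction on $k$.

> **(F)** If $p$ and $q$ are ahead of $\tau_j$, then every node of $\tau_j$ has nonnegative gain, and $a_j$ has gain $2$. In $\rho_k$, every node except the first has nonnegative gain.

Write $s\to_k s'$ if $\Sigma_k$, started from $x^{(s)}$, has a feasible sweep of length $s+s'$ whose first $s$ lists are $\rho_k$ without the dissenter. At these $s$ levels the dissenter is ahead of everyone, so (F) applies.

*Step 1 (block 0).* We have $s\to_0 2s$. Indeed, after the first $s$ levels, $p$ has credit $2s$ and $q$ has credit $s$. Use $(p,q,r)$ for $s$ levels. Then $p$ spends its credit, $r$ has gain $0$, and $q$ continues and reaches credit $2s$. Now $(q,r,p)$ can be used for $s$ more levels.

*Step 2 (iteration).* Let $k,m\ge1$ and $s_0=16^m$, and let $s_1,\dots,s_m$ be positive multiples of $s_0$. We prove that
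$$s_{t-1}\to_{k-1}s_t\ \text{ for } t=1,\dots,m\qquad\text{implies}\qquad s_0\to_k s_m. \tag{5}$$
We use two kinds of stages.

**Switch to $j\in\{0,2\}$.** Suppose $p$ has credit at least $4e$, where $e$ is a positive even integer. Use $(p,q,r,\tau_j)$ for $2e$ levels, and then $(q,r,p,\tau_j)$ for $e$ levels. The gains of $p,q,r$ are $-2,1,0$ in the first part and $1,-2,0$ in the second. The node listed first always continues. So $p$ pays for the first part, in which $q$ collects the credit $2e$ needed for the second. By (F), the stage is feasible. At its end, $p$ and $a_j$ each have credit at least $e$.

**Mode $j$.** This stage follows a switch to $j$. Put
$$\begin{aligned}
\alpha_j&=(a_j,\,p,\,u_{j+1},a_{j+1},u_{j+2},a_{j+2},u_{j+3},a_{j+3},u_j,\,q,\,r),\\
\beta_j&=(a_{j+3},\,q,\,u_{j+2},a_{j+2},u_{j+1},a_{j+1},u_j,a_j,u_{j+3},\,r,\,p).
\end{aligned}$$
A *round* consists of $e/2$ lists $(X,\alpha_j,Y)$ followed by $e/2$ lists $(X,\beta_j,Y)$, where:

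- in mode $0$, $X$ lists the lower nodes, in an order specified below, and $Y=(y)$;
- in mode $2$, $X=(y)$ and $Y=\rho_{k-1}$.

There is one exception. During the first half of the first round, $p$ is moved to the very front. This changes no gain.

The list $X$ contains the node $r^-$ or $y$ required by $T_j$ and $T_{j+3}$. Hence (4) gives the following gains.

| Half-round | $p$ and $a_j$ | $q$ and $a_{j+3}$ | Other nodes of $\alpha_j$ |
|---|---|---|---|
| $\alpha_j$ | $-2$ | $+2$ | $0$ |
| $\beta_j$ | $+2$ | $-2$ | $0$ |

Within a half-round, the set ahead of each of these nodes is constant. The two nodes with gain $+2$ therefore end it with credit at least $e$. At the start of the next half-round, the sets ahead of these two nodes shrink, so they continue and can pay for it. At the start of the stage, $p$ continues because it is first, and $a_j$ continues because it was last in the switch. Thus the nodes of $\alpha_j$ have nonnegative credit for any number of rounds, and $p$ has credit at least $e$ after each round.

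**Schedule.** After the first $s_0$ levels, $p$ has credit $16^m$. For $t=1,\dots,m$, do the following.

1. Switch to $0$ and stay in mode $0$ for $s_t$ levels. Let $X$ run through the last $s_t$ lists of a sweep witnessing $s_{t-1}\to_{k-1}s_t$.
2. If $t<m$, switch to $2$ and stay in mode $2$ for $s_t$ levels.

There are $2m-1$ switches, and the $i$-th uses $e=16^m/4^i\ge4$. So $e$ is always even and divides every $s_t$. It remains to check the credits of $y$ and of the lower nodes during the modes.

In mode $0$, the node $y$ is last and collects credit at least $2s_t$. It is not overtaken during the following switch or during mode $2$. It can therefore pay for the $s_t$ levels of mode $2$.

In mode $2$, the lower nodes have nonnegative gains by (F). Consider the $t$-th stay in mode $0$. It is preceded by $s_{t-1}$ initial or mode-$2$ levels and then a switch. Throughout that period, the lower nodes are listed as $\rho_{k-1}$ behind $p$ and $q$. From the start of the period to the end of the stay, the set of block-$k$ nodes ahead of them only shrinks. It is the whole block in mode $2$, then $\{p,q,r,y\}$ (also at the initial levels), then $\{p\}$, and finally empty.

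The lower nodes therefore enter mode $0$ with credits at least those at level $s_{t-1}$ of the witnessing sweep. During mode $0$ they have the same gains as in that sweep, and they continue whenever they continue there. Their credits stay nonnegative.

The schedule has at least $s_m$ levels, so truncating it proves (5).

*Step 3 (induction on $k$).* We show that $16^m\to_k16^{F_{k-1}(m)}$ for all $k\ge1$ and $m\ge4$. For $k=1$, apply Step 1 and (5) with $s_t=2^t16^m$, and note that $s_m\ge16^{m+1}$. To pass from $k$ to $k+1$, apply (5) with $s_t=16^{F_{k-1}^{(t)}(m)}$, so that $s_m=16^{F_k(m)}$. ∎

## Appendix C. Proof of Lemma 3

Suppose the lengths are unbounded. There are finitely many possible lists at each level, so König's lemma gives an infinite feasible partial sweep whose lists are eventually non-empty. The set of listed nodes is eventually constant and non-empty. Call its members *active*. Below, "eventually" means at all sufficiently large levels.

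Gains are integers, credits are nonnegative, and at each level a credit increases by at most the gain. This gives the following principle.

> **(P)** If the total gain of a set of active nodes is eventually at most $0$, then it is eventually equal to $0$.

Call a block *unassisted* if its node $r$ is inactive, or if the term $[p^+,q^+]$ in $g_r$ is absent or eventually zero. We prove two claims.

- (i) If block $0$ is unassisted, then it has no active node.
- (ii) If block $b\ge1$ is unassisted, then so is block $b-1$. If in addition block $b$ has an active node, then so does block $b-1$.

Block $k$ is unassisted, so by (ii) all blocks are. Then (i) and (ii) show that no node is active, a contradiction.

Fix an unassisted block.

*Step 1 (the nodes $p$ and $q$).* If $r$ is active, its gain is eventually $-2+2[q]\le0$. By (P), $q$ is then eventually ahead of $r$. So in all cases, eventually $r$ is ahead of $p$ only if $q$ is. It follows that whichever of $p,q$ is listed first, called the *leader*, has gain $-2$. By (P), it is impossible that exactly one of $p,q$ is active.

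Suppose neither is active. Then each of $r,y,u_i$ would eventually have gain $-2$, so these nodes are inactive. The same then holds for each $a_i$. The block has no active node, and the block below it, if any, is unassisted. Both claims hold in this case.

Assume from now on that $p$ and $q$ are both active. By (P), the leader changes infinitely often. The other node, called the *follower*, has gain at most $2$. By (P) applied to $\{p,q\}$, its gain is eventually exactly $2$.

In block $0$ this is impossible, because $q$ has gain at most $1$ and is the follower infinitely often. This proves (i).

In a block $b\ge1$, it means that all nodes of $A\cup U$ are active and eventually ahead of the follower.

*Step 2 (the order of $A$).* Eventually the follower contributes to no gain in $A\cup U$. So $g_{u_i}\le0$, and by (P) eventually $g_{u_i}=0$. Thus the leader is ahead of $u_i$. So is $a_{i-1}$ when $p$ leads, and $a_{i+1}$ when $q$ leads.

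It follows that the first node of $A$ in the list has gain $-2$. The two middle nodes have gain at most $0$, and the last has gain at most $2$. By (P), these gains are eventually exactly $-2,0,0,2$. Hence every $a_i$ except the first is behind $u_i$, and therefore behind the leader. Moreover, if $a_i$ is last, then $T_i$ is ahead of it.

When $p$ leads, the order of $A$ is therefore $a_i,a_{i+1},a_{i+2},a_{i+3}$ for some $i$, with $q\notin T_{i+3}$. The first and last nodes are $(a_0,a_3)$ or $(a_2,a_1)$. When $q$ leads, the order is $a_i,a_{i-1},a_{i-2},a_{i-3}$, with $p\notin T_{i-3}$. The first and last nodes are then $(a_3,a_0)$ or $(a_1,a_2)$. In all cases, one of the pairs $\{a_0,a_3\}$ and $\{a_1,a_2\}$ takes the two outer positions, and the other takes the middle positions.

*Step 3 (the outer pair is eventually constant).* Take a sufficiently large level at which the leader changes. The new leader was behind all of $A$ at the previous level, and is now ahead of the two middle nodes. These nodes are overtaken and have gain $0$, so their credits are $0$.

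Neither of them can be first in $A$ at the next level, where it would have gain $-2$. By Step 2 they are again the middle pair, and again have credit $0$. By induction, the outer pair never changes afterwards.

*Step 4 (conclusion).* Suppose the outer pair is eventually $\{a_1,a_2\}$. Since $y\in T_1\cap T_2$, the node $y$ is active and eventually ahead of the last node of $A$, hence ahead of the follower. Its gain is eventually $-2$, contradicting (P).

The outer pair is therefore eventually $\{a_0,a_3\}$. Since $r^-\in T_0\cap T_3$, the node $r^-$ is active and eventually ahead of the follower. So block $b-1$ has an active node and is unassisted. This proves (ii). ∎

## References

[1] Y. Luo, C. Zhang, Q. Liu, H. Zhu, and W. Mei, "Pareto-improvement-driven opinion dynamics explaining the emergence of pluralistic ignorance," arXiv:2511.06713, 2025.

[2] W. Mei, J. M. Hendrickx, G. Chen, F. Bullo, and F. Dörfler, "Convergence, consensus and dissensus in the weighted-median opinion dynamics," *IEEE Trans. Autom. Control*, 2024. arXiv:2212.08808.

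[3] E. R. Berlekamp, J. H. Conway, and R. K. Guy, *Winning Ways for Your Mathematical Plays*. Academic Press, 1982.

[4] D. ben-Avraham, S. N. Majumdar, and S. Redner, "A toy model of the rat race," arXiv:physics/0702168, 2007.

[5] B. Chazelle, "The convergence of bird flocking," *J. ACM*, vol. 61, no. 4, 2014.

[6] C. Dufourd, A. Finkel, and Ph. Schnoebelen, "Reset nets between decidability and undecidability," in *Proc. ICALP*, 1998.

[7] K. McAloon, "Petri nets and large finite sets," *Theoret. Comput. Sci.*, vol. 32, 1984.

[8] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's Lemma," in *Proc. LICS*, 2011, pp. 269–278.

[9] E. W. Mayr and A. R. Meyer, "The complexity of the finite containment problem for Petri nets," *J. ACM*, vol. 28, no. 3, 1981.

[10] Ph. Schnoebelen, "Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets," in *Proc. MFCS*, 2010.
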